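# The Secret-Key Cost of Distributed Online Private Classification on Split Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise is often proposed as a cheap substitute for encryption in distributed learning. We study how far this substitution can go for nondecomposable objectives. Each of $n$ nodes controls one coordinate of a linear classifier and sees one feature of each of $T$ records. The traffic seen by an eavesdropper must be $(\epsilon,\delta)$-differentially private over the whole horizon, and the nodes may share a secret key of $\kappa$ bits. Fix $\epsilon>0$, let $\delta\le 1/T$ and $1\le\kappa\le T$, and let $n\ge\log T$, with $n$ and the network delay both $T^{o(1)}$. We prove that the minimax regret is $T^{1+o(1)}/\sqrt\kappa$ for the hinge loss and $T^{1+o(1)}/\kappa$ for the logistic loss. A one-time pad applied to a sample of the records attains both rates. Hence, in this regime, relaxing perfect secrecy to differential privacy saves at most a factor $T^{o(1)}$ in key length. The lower bounds allow arbitrary interaction. We also treat efficient nodes and eavesdroppers, modeled as polynomial-size circuits. Improving either rate by a power of $T$ implies one-way functions. Without a key, regret $T^{1-c}$ at a single large horizon implies infinitely-often key agreement. Both implications have converses.

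## 1 Introduction

In many learning systems no single machine holds the model or the data. Nodes cooperate by exchanging messages, and anyone who taps the links may learn about the individuals behind the data. There are two common defenses. Encryption preserves accuracy but needs secret keys or computational assumptions. Differential privacy [5] needs neither, but it perturbs the messages. A basic question is when the second defense can replace the first without changing the order of the regret.

### 1.1 Related Works

**Nondecomposable online learning:** Online problems in which every node controls one part of a global decision were studied in [2], [3], [4]. Cheng, Liao and Li [1] added an eavesdropper who captures all messages. Using Laplace noise, they obtained $O(\sqrt T)$ regret with a privacy level of $\epsilon$ per round and $T\epsilon$ overall.

**Privacy on split data:** McGregor et al. [6] showed that two parties cannot privately estimate the inner product of their $T$-bit inputs with error much below $\sqrt T$. Kairouz, Oh and Viswanath [7] showed that, with one bit per party, the advantage in computing the parity decays exponentially in the number of parties. Amorino and Gloter [8] found a similar decay under componentwise local privacy. Auddy, Cai and Chakraborty [9] studied minimax rates for vertically split linear regression. Distributions with matching low-order statistics also give learning lower bounds under noninteractive local privacy [10] and missing attributes [11]. The multi-party arguments of [6], [7], [8] use a product structure of the transcript, which a shared secret destroys.

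**Cryptography:** Perfect secrecy needs a key as long as the message [12], and encryption with shorter keys implies one-way functions [13]. For two parties, sufficiently accurate computationally private protocols [14] for the XOR [15] or the inner product [16] imply key agreement. In [15] the conclusion holds infinitely often.

**Motivations:** The application given in [1] is supervised learning with the squared, hinge or logistic loss. Each node is assumed to evaluate its own partial derivative, which depends on the entire record. A node that holds entire records can run a centralized learner alone and send nothing. Communication becomes necessary when the record is split in the same way as the decision. We study that case, and ask how much secrecy $O(\sqrt T)$ regret then requires. Since the feedback differs from that of [1], our results do not contradict its theorems.

**TABLE 1: Related lower bounds**

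| Reference | Many parties | Full interaction | Shared secrets | Computational privacy |
|---|---|---|---|---|
| [6] | × | ✓ | × | × |
| [7] | ✓ | ✓ | × | × |
| [8] | ✓ | × | × | × |
| [15], [16] | × | ✓ | × | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ |

### 1.2 Contributions

Our first result is the trade-off between key length and regret (Theorems 1 and 3, Corollary 1). Fix $\epsilon$, let $\delta\le1/T$, and let $n\ge\log T$, with $n$ and the network delay both $T^{o(1)}$. For $1\le\kappa\le T$, the minimax regret is $T^{1+o(1)}/\sqrt\kappa$ for the hinge loss and $T^{1+o(1)}/\kappa$ for the logistic loss. Square-root regret therefore needs $T^{1-o(1)}$ and $T^{1/2-o(1)}$ secret bits, respectively. The lower bounds also hold for larger networks, and for bits sent over untapped links.

Our second result concerns nodes and eavesdroppers that are polynomial-size circuits, again with $n\ge\log T$. Beating these rates by a power of $T$ implies one-way functions (Theorem 4). With no key, regret $T^{1-c}$ at one fixed large horizon implies infinitely-often key agreement (Theorem 5). Conversely, each primitive gives square-root regret in its setting. Thus the learning task needs the same three resources as encryption: a long key, a short key with one-way functions, or key agreement.

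The main tool is a bound on what a private protocol with $\kappa$ hidden bits can learn about many-party parities (Theorem 2). Merging the nodes into two parties cannot give this bound, because two parties can solve the underlying test with noise alone. We know of no earlier lower bound that trades differentially private accuracy on split data against key length.

### 1.3 Organization and Notations

Section 2 gives the model and Section 3 the upper bound. Sections 4 and 5 treat unbounded and efficient eavesdroppers. Section 6 concludes, and the appendices contain the proofs.

| Notation | Definition |
|---|---|
| $[T]$, $(y)_+$, $\log$ | $\{1,\dots,T\}$, $\max\{y,0\}$, natural logarithm |
| $\bar\Pi$, $\Pi$ | full transcript, eavesdropper's view |
| $Z_t$, $Z^j$, $Z_{<t}$ | row $t$, column $j$, and the rows before $t$ of a matrix $Z$ |
| $\chi(z)$ | the parity $\prod_j z_j$ of $z\in\{\pm1\}^m$ |
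| $\mathrm{TV}$, $I(\cdot\,;\cdot\mid\cdot)$ | total variation distance, mutual information in nats |
| $o(1)$ | a quantity of either sign that tends to $0$ as $T\to\infty$ |

## 2 Preliminaries

### 2.1 Graph Theory

The $n\ge2$ nodes communicate over time-varying digraphs. As in [1], time is divided into windows of $B$ rounds, and the edges of each window form a strongly connected graph. A flooded message reaches a new node in every complete window until all nodes have it. Hence a message created in round $t$ is known everywhere before round $t+\tau$, where $\tau=nB$.

### 2.2 Problem Formulation

Records $(\mathbf a_t,b_t)\in[-1,1]^n\times\{\pm1\}$, $t\in[T]$, $T\ge2$, are fixed in advance. In round $t$, node $i$ commits to $x_i(t)\in[-1,1]$ and then sees $a_{t,i}$. Node 1 also sees $b_t$. The network pays $f_t(\mathbf x(t))$, where
$$f_t(\mathbf x)=\ell\big(b_t\langle\mathbf a_t,\mathbf x\rangle/n\big).$$
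We consider the hinge loss $\ell(s)=(1-4s)_+$ and the logistic loss $\ell(s)=\log(1+e^{-4s})$. The factor 4 sets the scale of the classifier. The *regret* $\mathcal R$ of a protocol is the supremum, over record sequences, of
$$\mathbb E\sum_{t=1}^Tf_t(\mathbf x(t))-\min_{\mathbf v\in[-1,1]^n}\sum_{t=1}^Tf_t(\mathbf v).$$

### 2.3 Privacy Concern and Attack Model

A protocol has finitely many message slots, each assigned to a node. A node computes its messages and decisions from its observations so far, its independent private coins, and the messages it has received. The number and size of the messages are unrestricted. The *full transcript* $\bar\Pi$ lists all messages. A pre-shared key counts as a first message delivered to every node. The eavesdropper sees a function $\Pi$ of $\bar\Pi$.

**Definition 1.** A protocol has *secrecy budget* $\kappa$ if each value of $\Pi$ is consistent with at most $2^\kappa$ values of $\bar\Pi$.

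This covers a common key, pairwise keys and untapped links, with $\kappa$ bits in total. The case $\kappa=0$ is the eavesdropper of [1].

### 2.4 Differential Privacy

Two record sequences are *adjacent* if they differ in one record.

**Definition 2** ([5]). A protocol is *$(\epsilon,\delta)$-private* if the views $\Pi,\Pi'$ on any adjacent sequences satisfy $\mathbb P(\Pi\in E)\le e^\epsilon\,\mathbb P(\Pi'\in E)+\delta$ for every event $E$.

**Remark 1.** The guarantee covers the whole horizon, and it concerns only the traffic. Our lower bounds hold even if all nodes hear all messages at once, the records are i.i.d., and the labels are public. They remain valid if the decisions must also be private.

## 3 The Basic Framework and Regret Bound

### 3.1 The Basic Framework: Sample and Pad

The following baseline adds no noise. It combines label-efficient sampling [17] with interleaved learners for delayed feedback [18]. Put $w=\lceil\log_2(2T+1)\rceil$.

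> **Protocol 1 (Sample and Pad).**
>
> **Input:** a common uniform key of $\kappa\ge(n+2)w$ bits and a deterministic centralized learner.
>
> 1. Let $K\ge1$ be the least power of two with $\lceil T/K\rceil(n+2)w\le\kappa$. Divide time into epochs of $K$ rounds.
> 2. Every node keeps the same $q=1+\lceil\tau/K\rceil$ copies of the learner. Throughout epoch $e$, node $i$ plays coordinate $i$ of the decision of copy $e \bmod q$.
> 3. Fresh key bits select a uniform round $t$ of the epoch.
> 4. In round $t$, node $i$ rounds $a_{t,i}$ to a multiple of $1/T$, masks it with $w$ fresh key bits, and floods it. Node 1 also masks and floods $b_t$.
> 5. Every node decrypts the record and gives it to copy $e\bmod q$.

### 3.2 The Generic Regret Bound

**Theorem 1.** *In Protocol 1, the law of $\Pi$ does not depend on the records. With a suitable learner,*
$$\mathcal R=O\Big(T\sqrt{\frac{n\log T}{\kappa}}+\sqrt{\tau T}\Big)\quad\text{for both losses,}$$
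$$\mathcal R=O\Big(\frac{n^2T\log^2T}{\kappa}+n\tau\log T\Big)\quad\text{for the logistic loss.}$$
*For $1\le\kappa<(n+2)w$, a silent protocol satisfies the same bounds.*

*Proof:* See Appendix A.

**Remark 2.** The squared loss needs no key. Its gradient is quadratic in the record, so two independent Laplace-perturbed copies of each entry give an unbiased estimate. Delayed gradient descent then has regret $\mathrm{poly}(n,1/\epsilon)\sqrt{\tau T}$. We show next that the other two losses of [1] behave differently.

## 4 Statistical Privacy and Its Analysis

### 4.1 The Parity Game

In the *parity game*, $m\ge2$ parties hold the columns of a sign matrix $Z$ with at most $T$ rows. They run a protocol with secrecy budget $\kappa$ that is $(\epsilon,\delta)$-private with respect to changing one row. Fixing some rows leaves a protocol of the same kind on the other rows. Write $\chi_t=\chi(Z_t)$, and define
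$$\gamma_m=\Big(\frac{4(e^\epsilon-1)}{m-1}\Big)^{(m-1)/2},\qquad N(\kappa)=12\kappa+T(\gamma_m^2+32\delta).\tag{1}$$

For a density $g$ with respect to the uniform law on $\{\pm1\}^m$, let $d(g)=2^{-m}\sum_z(g(z)-e^\epsilon)_+$. The first lemma says that a nearly flat density cannot bias many coordinates.

**Lemma 1.** *There are $\mu_1,\dots,\mu_m\in[-1,1]$ with $\sum_j\mu_j^2\le e^\epsilon-1$ and $|\mathbb E_gz_j-\mu_j|\le2d(g)$ for all $j$.*

*Proof:* See Appendix B.

Given $\Pi$, a row is nearly flat, but its entries may be dependent. Given $\bar\Pi$, its entries are independent, but the row need not be flat. The two posteriors differ by at most $\kappa$ bits of information in total, and this gives the next bound.

**Lemma 2.** *If $Z$ is uniform, then for every party $i$,*
$$\sum_t\mathbb E\big[\mathbb E[\chi_t\mid\bar\Pi,Z^i]^2\big]\le N(\kappa).$$

*Proof:* See Appendix C.

Lemma 2 alone is not enough. A trusted party could announce the sign of $\sum_t\chi_t$ while biasing each $\chi_t$ by only $O(T^{-1/2})$. The next lemma shows that a protocol cannot align many small biases in this way.

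**Lemma 3.** *If $Z$ is uniform, then*
$$\mathbb E\Big[\mathbb E\Big[\sum_t\chi_t\Bigm|\bar\Pi\Big]^2\Big]\le m(m+1)^2N(\kappa).$$

*Proof:* See Appendix D.

Let $P_\beta$ be the law on $\{\pm1\}^m$ with density $1+\beta\chi$. Let $\bar\Pi_\beta$ be the law of the full transcript when the rows are i.i.d. from $P_\beta$.

**Theorem 2.** *In the parity game, for $|\beta|\le1/2$,*
$$\mathrm{TV}(\bar\Pi_\beta,\bar\Pi_0)\le|\beta|\,(m+1)\sqrt{mN(\kappa)}.$$

*Proof:* See Appendix E.

Seeing $N$ rows in the clear gives a distance of order $\min\{1,|\beta|\sqrt N\}$. So, up to a polynomial in $m$, a hidden bit is worth at most one row. All the open traffic together is worth at most $T(\gamma_m^2+32\delta)$ rows, and the two contributions add.

**Remark 3.** For two parties with all communication hidden, bounds of this type are known from the Gap-Hamming problem and its relatives [19], [20], [21]. A martingale method is used in [21]. Those bounds depend on the total communication or information, and a private transcript may carry $\Theta(T)$ bits of information. In Appendix D we reveal one randomly chosen party's entry in a row, an idea adapted from parallel repetition [22].

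### 4.2 Regret Analysis

#### 4.2.1 Hard instances

Let $m\le n$ be even. Form $m$ groups of $\lfloor n/m\rfloor$ nodes, and put $\theta=m\lfloor n/m\rfloor/n>1/2$. All labels are $+1$, and ungrouped nodes receive the feature $0$. Given numbers $\alpha(-1),\alpha(1),\alpha_0\in\{1/4,\pm1/2\}$ and $p\in(0,1]$, draw each record independently as follows.

- With probability $p$ the record is *informative*. Draw $z\sim P_\beta$ and give each node of group $j$ the feature $\alpha(z_j)/\theta$.
- Otherwise, give every grouped node the feature $\alpha_0/\theta$.

Write $\mathbb E_\beta$ for expectation under this source. Let $u_j(t)$ be the average decision of group $j$, and let $\bar u(t)=\frac1m\sum_ju_j(t)$.

**Lemma 4.** *For each loss, $\alpha$, $\alpha_0$ and $p$ can be chosen so that the following holds. For $\beta\in(0,1/2]$, put*
$$\sigma=\frac{\beta}{4\sqrt m},\quad h=\frac1{4m}\quad\text{(hinge)},\qquad\sigma=h=\frac{\beta e^{-4m}}{20}\quad\text{(logistic)}.$$
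*Then there is $u_0$ such that, after exchanging the sources $\beta$ and $-\beta$ if necessary, every protocol satisfies*
$$\sum_{t=1}^T\Big(\mathbb E_\beta\big(\bar u(t)-u_0\big)_++\mathbb E_{-\beta}\big(u_0+h-\bar u(t)\big)_+\Big)\le\frac{2\mathcal R}\sigma.\tag{2}$$

*Proof:* See Appendix F.

#### 4.2.2 Minimax regret

**Theorem 3.** *Let $\epsilon,\delta,\kappa\ge0$, let $2\le m\le n$ be even, and put $N_*=N(\kappa+4m\log_2T)$. Every $(\epsilon,\delta)$-private protocol with secrecy budget $\kappa$ has*
$$\mathcal R\ge\frac{T}{384\,m^3\sqrt{N_*}}-\frac1T\quad\text{(hinge)},\qquad\mathcal R\ge\frac{e^{-8m}\,T}{57600\,m^3N_*}-\frac1T\quad\text{(logistic)}.$$
*Privacy is needed only on sequences of the records of Section 4.2.1.*

*Proof:* See Appendix G.

For fixed $\epsilon>0$, let $m_T$ be the least even $m\ge2$ with
$$\gamma_m\le e^{-4m}/(160\,T).\tag{3}$$
Then $m_T=(2+o(1))\log T/\log\log T$. In particular, $m_T\le\log T$ for large $T$.

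**Corollary 1.** *Fix $\epsilon>0$. Suppose that $\delta\le1/T$, $1\le\kappa\le T$, $n\ge m_T$ and $nB=T^{o(1)}$. The minimax regret of $(\epsilon,\delta)$-private protocols with secrecy budget $\kappa$ is*
$$T^{1+o(1)}/\sqrt\kappa\quad\text{(hinge)},\qquad T^{1+o(1)}/\kappa\quad\text{(logistic)}.$$
*The lower bounds do not need the condition on $nB$.*

*Proof:* Use Theorem 1, and Theorem 3 with $m=m_T$. Then $N_*=O(\kappa m\log T)$ and $e^{8m}=T^{o(1)}$. ∎

For the hinge loss, the two bounds differ by a polylogarithmic factor when $nB$ is polylogarithmic in $T$. Theorem 3 also applies to a network of fixed size.

**Corollary 2.** *Fix $n$ and $\epsilon>0$, and put $m=2\lfloor n/2\rfloor$. Any $(\epsilon,o(1))$-private protocols for the hinge loss with secrecy budget $o(T)$ satisfy*
$$\liminf_{T\to\infty}\mathcal R/\sqrt T\ge1/(384\,m^3\gamma_m).$$

*Proof:* Here $N_*/T\to\gamma_m^2$. ∎

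The right side is $n^{\Omega(n)}$ for large $n$. With $O(nT\log T)$ key bits, Theorem 1 reduces the coefficient of $\sqrt T$ to $O(\sqrt{nB})$.

## 5 Computational Privacy and Its Analysis

Let $\lambda$ be a security parameter. *Efficient* means computable by randomized circuits of size polynomial in $\lambda$. This convention applies to nodes, eavesdroppers and cryptographic primitives. Features are given as fractions of polynomial length, including all those with denominator at most $4n$.

**Definition 3** ([14]). A protocol is *computationally $\epsilon$-private* if, for every efficient test $D$ and every sequence of adjacent inputs,
$$\mathbb P(D(\Pi)=1)\le e^\epsilon\,\mathbb P(D(\Pi')=1)+\mathrm{negl}(\lambda).$$

### 5.1 Short Keys

We use the following theorem of Impagliazzo and Luby.

**Proposition 1** ([13]). *Suppose that one-way functions do not exist. For every efficient deterministic $f$ and every polynomial $q$, there is an efficient $\mathrm{Inv}$ with the following property. For uniform $r$ and infinitely many $\lambda$, the pairs $(r,f(r))$ and $(\mathrm{Inv}(f(r)),f(r))$ are within $1/q(\lambda)$ in total variation.*

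**Theorem 4.** *Fix $\epsilon,c>0$. Let $n$, $B$ and $T$ be polynomially bounded in $\lambda$, with $T\to\infty$.*

*(a) Let $n\ge m_T$ and $1\le\kappa\le T$. Suppose that an efficient, computationally $\epsilon$-private protocol has secrecy budget $\kappa$. If, for all large $\lambda$, its regret is at most $T^{1-c}/\sqrt\kappa$ for the hinge loss or at most $T^{1-c}/\kappa$ for the logistic loss, then one-way functions exist.*

*(b) If one-way functions exist, then an efficient, computationally $0$-private protocol with a $\lambda$-bit key has regret $O(\sqrt{\tau T})$ for both losses.*

*Proof:* See Appendix H.

For example, take $T=\lambda^3$, $n=\lceil\log T\rceil$ and $B=1$. Regret $O(\sqrt{\tau T})$ with a $\lambda$-bit key is then possible if and only if one-way functions exist.

### 5.2 No Key

A *key agreement* is an efficient two-party protocol with no shared secret and one output bit per party. The bits agree except with negligible probability, and no efficient observer guesses them with non-negligible advantage. A property holds *on $\Lambda$* if it is required only for $\lambda\in\Lambda$. It holds *infinitely often* if it holds on some infinite $\Lambda$. We use a special case of Holenstein's amplification theorem, in the infinitely-often form used in [15].

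**Proposition 2** ([23]). *Suppose that an efficient two-party protocol outputs unbiased bits that agree with probability at least $0.99$ for large $\lambda\in\Lambda$. Suppose that every efficient observer guesses the first party's bit with probability at most $0.51$ for large $\lambda\in\Lambda$. Then key agreement exists on $\Lambda$.*

**Theorem 5.** *For all $\epsilon,c>0$ there is $T_0$ such that the following holds for either loss. Fix $T\ge T_0$, $n\ge m_T$ and $B$, independently of $\lambda$.*

*(a) Suppose that an efficient protocol with $\Pi=\bar\Pi$ is computationally $\epsilon$-private and has regret at most $T^{1-c}$, on an infinite set $\Lambda_0$. Then key agreement exists on an infinite subset of $\Lambda_0$.*

*(b) Suppose that key agreement exists on $\Lambda$, and that the nodes may talk over the tapped links before round 1. Then an efficient protocol with $\Pi=\bar\Pi$ is computationally $0$-private and has regret $O(\sqrt{\tau T})$, on $\Lambda$.*

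*Proof:* See Appendix I.

Part (a) also allows communication before round 1. Its proof extends the two-party forecaster method of [15] to many parties. Consequently, an efficient, keyless, computationally private protocol with regret $\mathrm{poly}(n)\sqrt T$ for all $n$ and $T$ implies infinitely-often key agreement.

## 6 Conclusion

For hinge and logistic classification on records split among many nodes, we determined the trade-off between secrecy and regret up to factors $T^{o(1)}$, when the network size and delay are $T^{o(1)}$. In this regime noise does not improve on a one-time pad, and a polynomial improvement requires cryptography. The statements are asymptotic, and the $o(1)$ term for the logistic loss decays slowly. The optimal dependence on $n$ for larger networks remains open, as does removing "infinitely often" from Theorem 5.

## Appendix A: Proof of Theorem 1

Since $K<2T$, an epoch uses at most $(n+2)w$ key bits. The sampled rounds do not depend on the records, and all message contents are masked by fresh bits. So the law of $\Pi$ does not depend on the records.

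As $(q-1)K\ge\tau$, each copy receives its record before it is used again. Complete the last epoch with zero records, whose losses are constant. Both losses are 4-Lipschitz, so rounding changes the regret by at most 8.

The decision of an epoch is independent of its sampled round. Hence, against any fixed comparator, the expected regret on the rounded records is $K$ times the expected regret on the sampled ones. Suppose that the learner has regret at most $\rho(k)$ on at most $k$ rounds. With $D=qK$, we obtain
$$\mathcal R\le D\,\rho(\lceil T/D\rceil)+8,\qquad D\le2K+\tau=O(\tau+nT\log T/\kappa).$$

If $D>T$ or $\kappa<(n+2)w$, the stated bounds follow from $\mathcal R\le8T$. Otherwise, note that gradients have norm at most $4/\sqrt n$ and the cube has radius $\sqrt n$. Gradient descent [24] therefore gives $\rho(k)=4\sqrt k$, and $\mathcal R=O(\sqrt{DT})$. The logistic loss has $\ell''/(\ell')^2=e^{4s}\ge e^{-4}$ on $[-1,1]$, so it is exp-concave. By [25] we may take $\rho(k)=O(n\log(2k))$, and $\mathcal R=O(Dn\log T)$. ∎

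## Appendix B: Proof of Lemma 1

Move the mass $d(g)$ lying above the level $e^\epsilon$ to points below that level. There is room because $e^\epsilon\ge1$. This gives a density $g'\le e^\epsilon$ at $L^1$ distance $2d(g)$ from $g$. Put $\mu_j=\mathbb E_{g'}z_j$, so that $|\mathbb E_gz_j-\mu_j|\le 2d(g)$. The functions $1,z_1,\dots,z_m$ are orthonormal under the uniform law. Bessel's inequality gives
$$1+\sum_j\mu_j^2\le2^{-m}\sum_zg'(z)^2\le e^\epsilon.\qquad∎$$

## Appendix C: Proof of Lemma 2

We use the standard *rectangle property*. Let $Z$ be uniform, and condition on a fixed set of entries and on a prefix of $\bar\Pi$. Then the parties' pairs (column, coins) remain independent. Moreover, the next message does not change the conditional law of the pairs of the parties who did not send it. Both claims follow by induction, since each revealed entry or message is a function of one party's pair and of what is already known.

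Define
$$M_{t,j}=\mathbb E[Z_{t,j}\mid\bar\Pi,Z_{<t}],\qquad M'_{t,j}=\mathbb E[Z_{t,j}\mid\Pi,Z_{<t}].$$
By the rectangle property, $\mathbb E[\chi_t\mid\bar\Pi,Z_{<t},Z^i]=Z_{t,i}\prod_{j\ne i}M_{t,j}$. By Jensen's inequality, it suffices to bound $\sum_t\mathbb E\prod_{j\ne i}M_{t,j}^2$.

*The hidden bits.* For each $j$, Pinsker's inequality and the chain rule give
$$\sum_t\mathbb E(M_{t,j}-M'_{t,j})^2\le2\sum_tI(Z_t;\bar\Pi\mid\Pi,Z_{<t})=2I(Z;\bar\Pi\mid\Pi)\le2\kappa\log2.\tag{4}$$

*The open traffic.* Let $g_t$ be the conditional density of $Z_t$ given $(\Pi,Z_{<t})$, and let $G_t=\{z:g_t(z)>e^\epsilon\}$. Fix the other rows. Apply privacy to the event $\{z\in G_t\}$, comparing the values $z$ and $z'$ in row $t$. Averaging over independent uniform $z,z'$ and over the other rows gives
$$\mathbb E\,d(g_t)=\mathbb P(Z_t\in G_t)-e^\epsilon\,2^{-m}\,\mathbb E|G_t|\le\delta.\tag{5}$$

*Combining the two.* Take $\mu_{t,j}$ from Lemma 1 applied to $g_t$, and set
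$$D_t=\frac1{m-1}\sum_{j\ne i}(M_{t,j}-\mu_{t,j})^2.$$
Since $d(g_t)\le1$, we have $(M_{t,j}-\mu_{t,j})^2\le2(M_{t,j}-M'_{t,j})^2+8d(g_t)$. So (4) and (5) give $\sum_t\mathbb ED_t\le3\kappa+8\delta T$.

Let $a=(e^\epsilon-1)/(m-1)$ and $A_t=\frac1{m-1}\sum_{j\ne i}M_{t,j}^2$. Then $A_t\le\min\{1,2a+2D_t\}$, and the AM–GM inequality gives $\prod_{j\ne i}M_{t,j}^2\le A_t^{m-1}$. If $D_t\le a$, this is at most $(4a)^{m-1}=\gamma_m^2$. Otherwise it is at most $A_t\le4D_t$. Therefore
$$\sum_t\mathbb E\prod_{j\ne i}M_{t,j}^2\le T\gamma_m^2+4\sum_t\mathbb ED_t\le N(\kappa).\qquad∎$$

## Appendix D: Proof of Lemma 3

Draw indices $J_t$ uniformly from $\{0,1,\dots,m\}$, independently of each other and of the execution. Let $U$ consist of all the $J_t$ and of the entries $Z_{t,J_t}$ with $J_t\ne0$. Let $\bar\Pi_{\le s}$ denote the first $s$ messages. For $0\le i\le m$, define the martingale
$$Y^i_s=\mathbb E\Big[\sum_{t:J_t=i}\chi_t\Bigm|U,\bar\Pi_{\le s}\Big],$$
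and denote its final value by $Y^i$. As $m\ge2$, every row has an unrevealed entry, so $Y^i_0=0$.

Let $i\ge1$. In the rows with $J_t=i$, the entry of party $i$ is part of $U$. So $Y^i_s$ depends only on $U$ and on the conditional law of the other columns. By the rectangle property, $Y^i_s$ does not change when party $i$ speaks. In those slots, $Y^0_s$ and $Y^0_s-Y^i_s$ have the same increments. Martingale increments are orthogonal, so
$$\mathbb E(Y^0)^2=\sum_{i=1}^m\ \sum_{\text{slots }s\text{ of }i}\mathbb E(Y^0_s-Y^0_{s-1})^2\le\sum_{i=1}^m\mathbb E(Y^0-Y^i)^2.\tag{6}$$

Fix $i\ge1$, and let $S=\{t:J_t\in\{0,i\}\}$. For $t\in S$, put $\xi_t=1$ if $J_t=0$ and $\xi_t=-1$ if $J_t=i$. Let $V$ consist of $S$, the pairs $(J_t,Z_t)$ for $t\notin S$, and the column $Z^i$. Then $U$ is a function of $(V,\xi)$. Given $(V,Z,\bar\Pi)$, the $\xi_t$ are independent uniform signs. Jensen's inequality gives
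$$\mathbb E(Y^0-Y^i)^2\le\mathbb E\Big(\sum_{t\in S}\xi_t\,\mathbb E[\chi_t\mid V,\bar\Pi]\Big)^2=\mathbb E\sum_{t\in S}\mathbb E[\chi_t\mid V,\bar\Pi]^2\le N(\kappa).$$
The last step is Lemma 2 with the rows outside $S$ fixed. By (6), $\mathbb E(Y^0)^2\le mN(\kappa)$.

Finally, the indices are independent of $(Z,\bar\Pi)$, so $\mathbb E[\sum_t\chi_t\mid\bar\Pi]=(m+1)\,\mathbb E[Y^0\mid\bar\Pi]$. Another use of Jensen's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 2

Fix an event $E$ of the full transcript, and let $\pi(\beta)=\bar\Pi_\beta(E)$. This is a polynomial in $\beta$. Its derivative is $\sum_t\mathbb E^{(t)}[\chi_t\mathbf 1_E]$, where under $\mathbb E^{(t)}$ row $t$ is uniform and the other rows have law $P_\beta$.

Generate $P_\beta$ as a mixture. With probability $1-|\beta|$ a row is *free* and uniform. Otherwise it is uniform on $\{\chi=\operatorname{sgn}\beta\}$. Then
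$$\pi'(\beta)=\frac{\mathbb E[X\mathbf 1_E]}{1-|\beta|},\qquad X=\sum_{t\text{ free}}\chi_t.$$

Condition on the set of free rows and on the values of the other rows. Then $X$ has mean zero and Lemma 3 applies, so
$$|\mathbb E[X\mathbf 1_E]|\le\tfrac12\,\mathbb E\big|\mathbb E[X\mid\bar\Pi]\big|\le\tfrac12(m+1)\sqrt{mN(\kappa)}.$$
Hence $|\pi'(\beta)|\le(m+1)\sqrt{mN(\kappa)}$ for $|\beta|\le1/2$. Integrating from $0$ to $\beta$ proves the theorem. ∎

## Appendix F: Proof of Lemma 4

On an informative record, $\langle\mathbf a,\mathbf x\rangle/n=\frac1m\sum_j\alpha(z_j)u_j$. The expected loss is convex and symmetric in $(u_1,\dots,u_m)$. So it is at least $\varphi_\beta(\bar u)$, with equality when all $u_j$ agree, where
$$\varphi_\beta(u)=p\,\psi(u)+(1-p)\,\ell(\alpha_0u)+\beta pH(u),$$
$$\psi(u)=\mathbb E\,\ell(uS),\qquad H(u)=\mathbb E[\chi(z)\ell(uS)],\qquad S=\frac1m\sum_j\alpha(z_j),$$
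and $z$ is uniform. Since $\mathbf x(t)$ is independent of record $t$,
$$\mathcal R\ge\sum_t\mathbb E_{\pm\beta}\big[\varphi_{\pm\beta}(\bar u(t))-\min\varphi_{\pm\beta}\big].$$

It suffices to find an interval $(u_0,u_0+h)\subset[-1,1]$ on which $\varphi_\beta'$ and $\varphi_{-\beta}'$ have opposite constant signs and magnitude at least $\sigma$. Indeed, say $\varphi_\beta'>0$ there. Convexity gives
$$\varphi_\beta(u)-\min\varphi_\beta\ge\sigma(u-u_0)_+,\qquad\varphi_{-\beta}(u)-\min\varphi_{-\beta}\ge\sigma(u_0+h-u)_+,$$
and (2) follows.

*Hinge loss.* Take $\alpha(-1)=1/4$, $\alpha(1)=1/2$ and $\alpha_0=-1/2$. Let $W$ count the positive entries of $z$, so that $\ell(uS)=(1-u(1+W/m))_+$. For $0\le k<m$, the interval $(\frac m{m+k+1},\frac m{m+k})$ has length at least $1/(4m)$. On it,
$$\psi'=-\mathbb E\big[(1+W/m)\mathbf 1_{W\le k}\big]\in[-2,0],\qquad H'=-\mathbb E\big[\chi(z)(1+W/m)\mathbf 1_{W\le k}\big].$$
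The values of $H'$ for $k=m/2-1$ and $k=m/2$ differ by
$$\frac32\binom m{m/2}2^{-m}\ge\frac{3}{2\sqrt{2m}}\ge\frac1{\sqrt m}.$$
So one of these two intervals has $|H'|\ge1/(2\sqrt m)$. There $\ell(\alpha_0u)$ has slope 2. The choice $p=2/(2-\psi')\ge1/2$ makes $\varphi_0'=0$, and hence $\varphi_{\pm\beta}'=\pm\beta pH'$, as required.

*Logistic loss.* Take $\alpha(\pm1)=\pm1/2$ and $\alpha_0=1/2$. The logistic density has characteristic function $\pi\omega/\sinh\pi\omega$. Fourier inversion and two integrations give
$$\log(1+e^{-y})=\log2-\frac y2+\int_0^\infty\frac{1-\cos\omega y}{\omega\sinh\pi\omega}\,d\omega.$$
For even $m$, we have $\mathbb E[\chi(z)\cos(y\sum_jz_j)]=(-1)^{m/2}\sin^my$. Constant and linear terms are orthogonal to $\chi$. Restricting the integral to $[m/2,m]$ gives
$$|H(1)|=\int_0^\infty\frac{\sin^m(2\omega/m)}{\omega\sinh\pi\omega}\,d\omega\ge(\sin1)^m\cdot2e^{-\pi m}\log2\ge e^{-4m}.$$
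As $H(0)=0$, some $u_*\in(0,1)$ has $|H'(u_*)|\ge e^{-4m}$.

The function $\psi$ is even, convex and 2-Lipschitz, so $\psi'(u_*)\in[0,2]$. The slope of $\ell(u/2)$ at $u_*$ is at most $-2/(1+e^2)$. Hence some $p\in[1/10,1]$ makes $\varphi_0'(u_*)=0$. The slopes $\varphi_{\pm\beta}'(u_*)$ then have opposite signs and magnitude at least $2\sigma$. Since $0\le\varphi_{\pm\beta}''\le1$ and $h=\sigma$, the interval $(u_*-h,u_*)$ has the required property. ∎

## Appendix G: Proof of Theorem 3

Fix a round $t$. Treat each group as one party, and attach the ungrouped nodes to the first party. At the end of the protocol, let party $j$ send one more hidden message, namely $u_j(t)$ rounded to a multiple of $T^{-2}$. It takes at most $2T^2+1\le T^4$ values. So $\Pi$ is unchanged, and the secrecy budget is at most $\kappa+4m\log_2T$. The average $\hat u$ of these messages is a function of the full transcript, and $|\hat u-\bar u(t)|\le T^{-2}$.

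The set of informative rounds has the same law under both sources. Conditioned on this set, the execution is a parity game. Take $\beta=1/(6m^{3/2}\sqrt{N_*})\le1/2$. By Theorem 2, the full transcripts under $\beta$ and $-\beta$ are within
$$2\beta(m+1)\sqrt{mN_*}\le1/2$$
in total variation.

We always have $(\hat u-u_0)_++(u_0+h-\hat u)_+\ge h$. Integrating against the minimum of the two transcript laws shows that term $t$ of (2) is at least $h/2-2T^{-2}$. Summing over $t$ gives
$$\mathcal R\ge\sigma hT/4-1/T.$$
Substituting $\sigma$, $h$ and $\beta$ gives both bounds. ∎

## Appendix H: Proof of Theorem 4

(a) Apply Theorem 3 with $m=m_T$ and $\delta=1/T$. For large $\lambda$, the assumed regret is below its bound. So there are adjacent sequences of the records of Section 4.2.1 whose views have laws $P_1,P_0$ with
$$\sup_E\big(P_1(E)-e^\epsilon P_0(E)\big)>1/T.$$
Build these two sequences into a circuit $f$. On a bit $b$ and the coins of all nodes, including the key, $f$ outputs the view on sequence $b$.

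For a uniform input, let $y(\Pi)=\mathbb P(b=1\mid\Pi)$, and put $y_0=e^\epsilon/(1+e^\epsilon)$. For any test $E$, possibly randomized,
$$P_1(E)-e^\epsilon P_0(E)=2(1+e^\epsilon)\,\mathbb E[(y-y_0)\mathbf 1_E].$$
In particular, $2(1+e^\epsilon)\,\mathbb E(y-y_0)_+>1/T$.

Suppose that one-way functions do not exist. Take an integer polynomial $q\ge8(1+e^\epsilon)T$. Run the inverter of Proposition 1 on $\Pi$ independently $q^2$ times, and let $\hat y$ be the fraction of answers with $b=1$. For infinitely many $\lambda$, we have $\mathbb E|\hat y-y|\le2/q$. The efficient test $E=\{\hat y>y_0\}$ satisfies
$$(y-y_0)\mathbf 1_E\ge(y-y_0)_+-|\hat y-y|.$$
Hence $P_1(E)-e^\epsilon P_0(E)\ge1/(2T)$ for infinitely many $\lambda$. This contradicts computational privacy.

(b) By [26], the key can be stretched to $(n+2)wT$ pseudorandom bits. Run Protocol 1 with these bits and gradient descent. Then $K=1$, so the decisions do not depend on the key, and the regret is $O(\sqrt{\tau T})$. The view is computationally indistinguishable from one whose law does not depend on the records. ∎

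## Appendix I: Proof of Theorem 5

(a) Let $m=m_T$, and take $\sigma,h$ from Lemma 4 with $\beta=1/2$. Since $\sigma h=T^{o(1)}$, we have $T^{1-c}\le\sigma hT/4$ for $T\ge T_0$. Put $\vartheta=h/(2T)$. Both losses have $h\ge e^{-4m}/40$, so (3) gives $\gamma_m\le\vartheta/2$.

Put $\nu=\vartheta/(32m)$, let $L\ge10/\nu^2$ be an odd integer, and let $\eta=1/(200L)$. None of these numbers depends on $\lambda$. Signs with prescribed means are sampled with negligible error, which the slack below absorbs.

*Step 1: reduction to one record.* By (2), some round $t$ has $\mathbb E_{-\beta}\bar u(t)-\mathbb E_\beta\bar u(t)\ge h/2$. The same then holds for some $u_j(t)$. Switch the records from one source to the other, one at a time. Some switch changes the mean of $u_j(t)$ by at least $\vartheta$.

The two laws of that record differ by $2\beta p\le1$ times the signed measure $2^{-m}\chi$ on informative records. So we can fix the other records in such a way that, when this record is informative with uniform $z$,
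$$|\mathbb E[\chi(z)u_j(t)]|\ge\vartheta.$$
Let party $j$ draw a sign $o$ with mean $\pm u_j(t)$, with the sign chosen so that $\mathbb E[\chi(z)o]\ge\vartheta$. Put $w_j=z_jo$, and $w_i=z_i$ for $i\ne j$. Party $i$ knows $w_i$, and $\mathbb E\prod_iw_i\ge\vartheta$. Let $y=(z,o)\in\mathcal Y=\{\pm1\}^{m+1}$.

*Step 2: a nearly optimal forecast.* A *forecaster* is an efficient deterministic map $F$ from $\Pi$ to probability vectors on $\mathcal Y$. Its score is $\mathbb E\|F-\mathbf e_y\|^2$, where $\mathbf e_y$ is the indicator vector of $y$. Let $v$ be the infimum, over forecasters, of the lower limit of the score along $\Lambda_0$. Choose $F$ and an infinite $\Lambda\subseteq\Lambda_0$ on which its score is below $v+\eta^2/(2|\mathcal Y|)$.

For every efficient $D(\Pi,y)\in[-1,1]$ and all large $\lambda\in\Lambda$, we claim that
$$\big|\mathbb E\,D(\Pi,y)-\mathbb E\,\mathbb E_{y'\sim F(\Pi)}D(\Pi,y')\big|\le\eta.\tag{7}$$
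Otherwise, fix the coins and the sign of $D$ so that the difference exceeds $\eta$ for infinitely many $\lambda\in\Lambda$. Project $F+\frac\eta{|\mathcal Y|}D(\Pi,\cdot)$ onto the simplex. This is a forecaster, and for those $\lambda$ its score is lower than that of $F$ by at least $\eta^2/|\mathcal Y|$. That contradicts the definition of $v$.

*Step 3: the forecast is not a product.* Write $\mathbb E_F$ for expectation under $F(\Pi)$. Let $g$ be the density of $z$ under $F(\Pi)$, and let $G=\{z:g(z)>e^\epsilon\}$. Membership in $G$ is efficient. By (7) and the argument for (5),
$$\mathbb E\,d(g)\le\eta+\mathrm{negl}(\lambda)\le2\eta.$$
Lemma 1 and the AM–GM inequality give $\prod_{i\ne j}|\mu_i|\le\gamma_m$. Therefore
$$\mathbb E\Big|\prod_i\mathbb E_Fw_i\Big|\le\mathbb E\prod_{i\ne j}|\mathbb E_Fz_i|\le\gamma_m+2m\,\mathbb E\,d(g)\le\vartheta/2+4m\eta.$$
On the other hand, (7) gives $\mathbb E\,\mathbb E_F\prod_iw_i\ge\vartheta-2\eta$.

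Let $C_i=\mathrm{Cov}_F(w_i,\prod_{k<i}w_k)$. Telescoping gives
$$\Big|\mathbb E_F\prod_iw_i-\prod_i\mathbb E_Fw_i\Big|\le\sum_i|C_i|.$$
Since $\eta\le\vartheta/(20m)$, some $i$ has $\mathbb E|C_i|\ge\vartheta/(4m)$.

*Step 4: weak agreement.* Alice simulates party $i$ and Bob simulates all other parties. All messages are sent in public, and both compute $F(\Pi)$. Alice knows $w_i$ and Bob knows $w'=\prod_{k<i}w_k$. They independently draw signs $X$ and $X'$ with respective means
$$\tfrac12(w_i-\mathbb E_Fw_i),\qquad\tfrac12\operatorname{sgn}(C_i)\,(w'-\mathbb E_Fw').$$
By (7), $\mathbb E[XX']\ge\frac14\mathbb E|C_i|-\eta>\nu$. Also by (7), $|\mathbb E[X\,Q(\Pi)]|\le\eta$ for every efficient $Q$ with values in $[-1,1]$.

They repeat this independently $L$ times. Alice draws a uniform sign $s$, outputs it, and publishes $sX_1,\dots,sX_L$. Bob outputs the sign of $\sum_rsX_rX'_r$. Both outputs are unbiased. By Hoeffding's inequality, they differ with probability at most $e^{-L\nu^2/2}\le e^{-5}<0.01$.

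Now replace the $X_r$ by independent uniform signs, one at a time. For an efficient Boolean test $D(\Pi,X)$, one replacement changes the acceptance probability by
$$\tfrac12\big|\mathbb E\big[X\,(D(\Pi,1)-D(\Pi,-1))\big]\big|\le\eta.$$
After all replacements, the public view is independent of $s$. So an efficient observer guesses $s$ with probability at most $1/2+L\eta<0.51$. Proposition 2 gives key agreement on $\Lambda$.

(b) Before round 1, node 1 runs key agreement repeatedly with every other node, flooding the messages. It uses the resulting bits as pads to distribute a common uniform string of $(n+2)wT$ bits. The nodes then run Protocol 1. By a hybrid argument, the view is computationally indistinguishable from one whose law does not depend on the records. The set-up fails with negligible probability, so Theorem 1 gives regret $O(\sqrt{\tau T})$. ∎
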